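# Learning Set Functions with Limited Complementarity under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-free PMAC-learning of monotone set functions of bounded supermodular width. Complement-free functions on $n$ items can be learned within a factor of $\tilde O(\sqrt n)$. We prove that at width one the factor must already be $n^{2/3-o(1)}$, and that at every fixed width $d\ge2$ the optimal factor is $n^{1-o(1)}$. For $d\ge 2$ we also determine the tradeoff between accuracy and data: a factor of $n^{1-\eta}$ takes $2^{n^{\eta\pm o(1)}}$ samples. The lower bounds are information theoretic, and extend to queries and sketches. In contrast, functions of bounded supermodular degree remain learnable within a factor of $O(\sqrt n)$.

## Introduction

A seller who prices bundles needs an estimate of what each bundle is worth to the customer. The available evidence is usually a record of earlier bundles and their values. These bundles were put together for a purpose, so their items may be strongly correlated. One would therefore like to learn the valuation without assumptions on the distribution of bundles.

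For complement-free valuations a nontrivial guarantee of this kind is available. Monotone submodular functions can be learned within a factor of $O(\sqrt n)$, and a factor of $\tilde\Omega(n^{1/3})$ is necessary (Balcan and Harvey 2011). For the larger classes of XOS and subadditive functions, the optimal factor is $\tilde\Theta(\sqrt n)$ (Balcan et al. 2012; Badanidiyuru et al. 2012).

Many valuations do contain complements, though only among a few items at a time. The *supermodular degree* (Feige and Izsak 2013) and the *supermodular width* (Chen, Teng, and Zhang 2019) measure this. For constrained maximization and welfare maximization, the guarantees for submodular functions weaken gradually as either measure grows, and the known bounds for the two measures agree. Zhang (2019) found the same pattern in learning, for suitably normalized functions under product distributions. That work leaves aside arbitrary distributions, where the only known obstacle is the $\tilde\Omega(n^{1/3})$ bound inherited from submodular functions. This leads to our question:

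*Does distribution-free learnability survive a bounded amount of complementarity?*

For supermodular width, we show that it is lost almost entirely at the second level of the hierarchy.

**Theorem 1** (Main Theorem (Informal))**.** *For every fixed $d\ge2$, the best factor within which monotone functions of supermodular width $d$ can be learned from polynomially many samples is $n^{1-o(1)}$. For width one, the best factor is at least $n^{2/3-o(1)}$.*

We write $f(S|T):=f(S\cup T)-f(T)$ and $S+v:=S\cup\{v\}$. Unless stated otherwise:

- Valuations have ground set $[n]$, and are nonnegative and monotone.
- No Lipschitz condition is imposed, as in the distribution-free upper bounds cited above.
- Logarithms are base 2, and $n$ is sufficiently large.

### PMAC-Learning

**Definition 1** (PMAC-Learning (Balcan and Harvey 2011))**.** An algorithm learns a class $\mathcal F$ with factor $\alpha\ge1$ and parameters $(\varepsilon,\delta)$ from $\ell$ samples if the following holds for every $f^*\in\mathcal F$ and every distribution $\mathcal D$ over $2^{[n]}$. Given $\{(S_i,f^*(S_i))\}_{i\in[\ell]}$ with independent $S_i\sim\mathcal D$, with probability at least $1-\delta$ it outputs a function $f$ such that
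$$\Pr_{S\sim\mathcal D}[f(S)\le f^*(S)\le\alpha f(S)]\ge1-\varepsilon .$$

The output need not belong to $\mathcal F$. Our lower bounds place no limit on running time.

### Classes of Set Functions

**Definition 2** (Supermodular Degree (Feige and Izsak 2013))**.** Let $\mathrm{Dep}(v)$ be the set of items $u$ such that $f(v|S)>f(v|S\setminus\{u\})$ for some $S\not\ni v$. We say $f\in$ SD-$d$ if $|\mathrm{Dep}(v)|\le d$ for every $v$.

**Definition 3** (Supermodular Width (Chen, Teng, and Zhang 2019))**.** A set $T$ is supermodular if there are $v$ and $S$ with $f(v|S\cup T)>f(v|S\cup T')$ for all $T'\subsetneq T$. We say $f\in$ SMW-$d$ if every supermodular set has size at most $d$.

Both SD-0 and SMW-0 are the class of submodular functions, and SD-$d\subseteq$ SMW-$d$. We use width through the following characterization.

**Proposition 1** (Chen, Teng, and Zhang 2019)**.** *$f\in$ SMW-$d$ if and only if, for all $R\subseteq S$ and $v\notin S$, there is $T\subseteq S$ with $|T|\le d$ and $f(v|R\cup T)\ge f(v|S)$.*

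A function is in MPH-$k$ (Feige et al. 2015) if it is a maximum of functions $S\mapsto\sum_{T\subseteq S,\,|T|\le k}c_T$ with all $c_T\ge0$. A function is XOS if it is a maximum of additive functions with nonnegative weights.

### Our Results and Techniques

The table gives bounds on the factor achievable with polynomially many samples, for fixed $d$.

| Class | Lower bound | Upper bound | Source |
|---|---|---|---|
| Submodular | $\tilde\Omega(n^{1/3})$ | $O(\sqrt n)$ | Balcan and Harvey 2011 |
| Subadditive | $\tilde\Omega(\sqrt n)$ | $\tilde O(\sqrt n)$ | Balcan et al. 2012 |
| SD-$d$ | $\tilde\Omega(n^{1/3})$, inherited | $O(\sqrt n)$ | Theorem 5 |
| SMW-1 | $n^{2/3-o(1)}$ | $O(n)$ | Theorems 4 and 6 |
| SMW-$d$, $d\ge2$ | $n^{1-o(1)}$ | $O(n)$ | Theorems 4 and 6 |

The lower bounds are the main contribution. The upper bounds follow from known methods.

**Dividing the problem.** We look for very many sets, each of which can be given a low or a high value independently of the others, with a large ratio between the two values. A learner must then discover these values essentially one at a time.

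**The structural subtask.** We use complementarity in two ways. A *kit* is a small bundle that has value only when complete. A *conflict* is a small bundle whose presence raises the function at once to its maximum. On sets without conflicts we apply a submodular function to the kits they contain, and the result has bounded width. Conflicts let us disregard any configuration that a few items can witness.

**The combinatorial subtask.** For a ratio of $n^{1-o(1)}$, our sets must each contain $n^{1-o(1)}$ kits. Sets this large overlap in many items, and yet they must share almost no kits, even when $n^{1-o(1)}$ of them are taken together. Ruzsa–Szemerédi graphs give polynomially many sets with disjoint kits. To obtain superpolynomially many, we place an independent Ruzsa–Szemerédi gadget at every node of a tree. Nearby leaves then share most of their randomness, so we use two trees and match their leaves at random. A kit has one central item and one item from each tree, which gives width two.

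For width one, kits and conflicts must be pairs. There we use conflicts to force consistency with a single word, and apply list decoding.

**The statistical subtask.** A function of bounded width is approximated by its best small subset. Remembering the values of small subsets yields a tradeoff between factor and sample size that matches our lower bound for $d\ge2$.

**What remains open.** We do not determine the exponent for width one, which lies in $[2/3,1]$. Also, Zhang (2019) works with 1-Lipschitz functions whose minimum nonzero value is 1. For that subclass we raise the lower bound from $\tilde\Omega(n^{1/3})$ to $n^{1/2-o(1)}$ at width two (Corollary 3), but we have no matching upper bound.

### Additional Related Work

The submodular function in Lemma 2 adapts the matroids that Balcan and Harvey (2011) build from expanders. The $\sqrt n$ upper bounds go back to the ellipsoidal approximation of Goemans et al. (2009).

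Dense graphs made of large induced matchings were constructed by Ruzsa and Szemerédi (1978) from the sets of Behrend (1946), and nearly complete ones by Alon, Moitra, and Sudakov (2012). Our gadget at a single node is a version of these constructions. Its labels act as transcripts of a number-on-the-forehead protocol (Chandra, Furst, and Lipton 1983; Alon and Shraibman 2020). What we add is the composition along two trees, and the proof that the resulting family expands.

The width-one construction combines the symbol aggregation of Alon et al. (1992) with a consistency graph in the style of Feige et al. (1996).

## The Structural Subtask: Building Functions of Small Width

**Definition 4** (Shattering)**.** A class $\mathcal F$ shatters sets $A_1,\dots,A_M$ with gap $G$ if there are $L,H>0$ with $H/L\ge G$ such that the following holds. For every $\mathcal L\subseteq[M]$, some $f\in\mathcal F$ has $f(A_i)=L$ for $i\in\mathcal L$ and $f(A_i)=H$ for $i\notin\mathcal L$.

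**Definition 5** (Kit System)**.** A kit system of order $d$ consists of two families of nonempty subsets of $[n]$ of size at most $d+1$, called *kits* and *conflicts*. Whenever two distinct kits intersect, their union must contain a conflict. A set is *clean* if it contains no conflict. We write $\mathcal P(S)$ for the family of kits contained in $S$.

In particular, the kits inside a clean set are pairwise disjoint.

**Lemma 1** (Width of Kit Functions)**.** *Fix a kit system of order $d$. Let $\rho$ be a monotone function from families of kits to $[0,H]$ with $\rho(\emptyset)=0$. Suppose that for every clean $S$, $\rho$ is submodular on the subfamilies of $\mathcal P(S)$. Then*
$$f(S)=\begin{cases}\rho(\mathcal P(S)),&\text{if $S$ is clean,}\\ H,&\text{otherwise}\end{cases}$$
*is monotone and belongs to both SMW-$d$ and MPH-$(d+1)$.*

*Proof.* Monotonicity holds because subsets of clean sets are clean and $\rho\le H$. We check the condition in Proposition 1. Fix $R\subseteq S$ and $v\notin S$. We may assume $f(v|S)>0$, so $S$ is clean.

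Suppose $S+v$ contains a conflict $Q$. Then $v\in Q$, and $T=Q\setminus\{v\}$ satisfies
$$f(v|R\cup T)=H-f(R\cup T)\ge H-f(S)=f(v|S).$$

Suppose instead that $S+v$ is clean. Then exactly one kit $P\subseteq S+v$ contains $v$. Let $T=P\setminus\{v\}$. Adding $v$ to either $R\cup T$ or $S$ adds exactly the kit $P$, so by submodularity
$$f(v|R\cup T)=\rho(P\,|\,\mathcal P(R\cup T))\ge\rho(P\,|\,\mathcal P(S))=f(v|S).$$

For membership in MPH-$(d+1)$, we need for each $S$ nonnegative hyperedge weights that sum to $f(S)$ on $S$ and to at most $f(S')$ on every $S'$. If $S$ contains a conflict, put weight $H$ on that conflict. Otherwise, order $\mathcal P(S)$ and weight each kit by its marginal under $\rho$ given the earlier kits. By submodularity, the weight inside $S'$ is at most $\rho(\mathcal P(S\cap S'))\le f(S')$. □

The next lemma gives two conditions under which $\rho$ can be chosen to shatter. For clean sets $A_1,\dots,A_M$, write $E_i=\mathcal P(A_i)$ and $E(J)=\bigcup_{i\in J}E_i$.

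**Lemma 2** (Conditions for Shattering)**.** *Fix a kit system of order $d$ and clean sets $A_1,\dots,A_M$ with $|E_i|=m$ for all $i$. Let $w\ge1$ and $\tau\ge2$ be integers with $m\ge(\tau+1)w$.*

*(a) If $|E(J)|\ge(m-w)|J|$ whenever $|J|\le2\tau$, then SMW-$d$ shatters $A_1,\dots,A_M$ with gap $\tau/2$.*

*(b) Suppose $|E_i\cap E_j|\le w$ for all $i\ne j$, and every clean $S$ satisfies $|\mathcal P(S)\cap E_i|>w$ for at most $\tau$ indices $i$. Then SMW-$d$ shatters $A_1,\dots,A_M$ with gap $m/((\tau+1)w)$.*

*In both cases the shattering functions take values in $\{0,\dots,m\}$ and belong to MPH-$(d+1)$.*

In words, either the families $E_i$ expand, or no clean set has a large overlap with many of them.

*Proof.* Set $(L,H)=(2w,\tau w)$ in case (a), and $(L,H)=((\tau+1)w,m)$ in case (b). Fix $\mathcal L\subseteq[M]$. For a family of kits $F$ and $J\subseteq\mathcal L$, let
$$\Phi(F,J)=|F\cup E(J)|-(m-L)|J|,\qquad \rho(F)=\min\Big\{H,\ \min_{J\subseteq\mathcal L,\ |J|\le\tau}\Phi(F,J)\Big\}.$$
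The function $\rho$ is monotone and integer-valued. Since $\Phi$ is a coverage function minus an additive function,
$$\Phi(F,J)+\Phi(F',J')\ge\Phi(F\cup F',J\cup J')+\Phi(F\cap F',J\cap J').\tag{1}$$

Let $S$ be clean and $F,F'\subseteq\mathcal P(S)$. We want
$$\rho(F)+\rho(F')\ge\rho(F\cup F')+\rho(F\cap F').$$
If $\rho(F)=H$ or $\rho(F')=H$, this follows from monotonicity. Otherwise, let $J$ and $J'$ attain the inner minima for $F$ and $F'$. Since $|J\cap J'|\le\tau$, by (1) it suffices to show
$$\Phi(F\cup F',J\cup J')\ge\rho(F\cup F').\tag{2}$$
This is immediate when $|J\cup J'|\le\tau$. We now establish (2) and compute the values of $\rho$ in each case.

*Case (a).* For $|I|\le2\tau$, expansion gives $\Phi(\cdot,I)\ge w|I|$. Hence $\rho(\emptyset)=0$. If $|J\cup J'|>\tau$, the left side of (2) exceeds $H$, so (2) holds.

If $i\notin I$ and $|I|\le\tau$, then
$$\Phi(E_i,I)\ge(m-w)(|I|+1)-(m-2w)|I|\ge m-w\ge H.$$
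So $\rho(E_i)=H$ for $i\notin\mathcal L$. For $i\in\mathcal L$ we have $\Phi(E_i,\{i\})=L\le H$, and every larger $I\ni i$ gives at least $w|I|\ge L$. So $\rho(E_i)=L$.

*Case (b).* Let $F$ be any family of kits. If $i\in I$, $|I|\le\tau$ and $|F\cap E_i|\le w$, then
$$\Phi(F,I\setminus\{i\})-\Phi(F,I)=\big|E_i\cap\big(F\cup E(I\setminus\{i\})\big)\big|-L\le\tau w-L<0.$$
Thus a minimizer for $F$ contains only indices with $|F\cap E_i|>w$. Every $i\in J\cup J'$ therefore has $|\mathcal P(S)\cap E_i|>w$, so $|J\cup J'|\le\tau$ and (2) holds.

The same observation gives $\rho(\emptyset)=0$, and shows that a minimizer for $E_i$ is a subset of $\{i\}\cap\mathcal L$. So $\rho(E_i)=L$ for $i\in\mathcal L$, and $\rho(E_i)=m=H$ otherwise.

In both cases Lemma 1 completes the proof. □

## The Combinatorial Subtask: Constructing Kit Systems

### Width Two

**Theorem 2** (Shattering at Width Two)**.** *There is an absolute constant $c$ such that the following holds for every $M\ge4$. If*
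$$G=\frac{n}{2^{c\log^{2/3}n}\,\log M}>1,$$
*then SMW-2 shatters some $M$ subsets of $[n]$ with gap $G$.*

**The ground set.** Let $s$ be the largest integer with $2^{s^3+9s^2}\le n$. Define
$$\Sigma=\{0,\dots,2^s-1\}^s,\qquad\Sigma'=\{0,\dots,2^{s+1}-1\}^s,\qquad\Lambda=\{0,\dots,2^{4s}-1\}.$$
Elements of $\Sigma$ are integer vectors, which we call *digits*. A *key* is a string $x=(x_1,\dots,x_s)$ of $s$ digits, and $x_{<j}$ denotes its prefix of length $j-1$. There are $B=2^{s^2}$ digits and $m=B^s$ keys. Let $\sigma_1$ be the identity on keys, and let $\sigma_2$ be a permutation of the keys to be chosen later.

The items form three parts:

- *centers* $(x,\lambda^1,\lambda^2)\in\Sigma^s\times\Lambda^s\times\Lambda^s$;
- for each $h\in\{1,2\}$, *$h$-wings* $(h,y,\mu)$ with $y\in(\Sigma')^s$ and $\mu\in\Lambda^s$.

There are $2^{s^3+8s^2}+2\cdot2^{s^3+5s^2}\le n$ such items. Any remaining items are left unused.

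**Kits and conflicts.** A center $(x,\lambda^1,\lambda^2)$ and a wing $(h,y,\mu)$ are *adjacent* if
$$\|y_j-\sigma_h(x)_j\|^2=\mu_j-\lambda^h_j\qquad\text{for every }j\in[s],\tag{3}$$
where the norm is Euclidean. No other pairs are adjacent.

A kit consists of a center, an adjacent 1-wing and an adjacent 2-wing. A conflict consists of an item and two distinct neighbors of it that lie in the same part.

This is a kit system of order 2. If two distinct kits share their center, that center has two neighbors in one part within their union. If they have different centers and share a wing, that wing is adjacent to both centers.

**The sets.** A *table* $g$ assigns a digit to every string of fewer than $s$ digits, that is, to every internal node of the tree whose leaves are the keys. For a key $x$ and $j\in[s]$, put $z=g(x_{<j})$ and define
$$y^g(x)_j=x_j+z,\qquad\lambda^g(x)_j=2\langle x_j,z\rangle+\|z\|^2,\qquad\mu^g(x)_j=2\langle x_j+z,z\rangle.$$
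The last two quantities are nonnegative integers smaller than $4s\cdot4^s\le2^{4s}$, so they lie in $\Lambda$.

Given tables $g_1,g_2$, let $A(g_1,g_2)$ consist of the following three items for every key $x$:
$$\big(x,\ \lambda^{g_1}(\sigma_1x),\ \lambda^{g_2}(\sigma_2x)\big),\qquad\big(h,\ y^{g_h}(\sigma_hx),\ \mu^{g_h}(\sigma_hx)\big)\quad(h=1,2).$$
We call these the center and the wings of $x$.

**Lemma 3** (Induced Kits)**.** *The set $A(g_1,g_2)$ is clean and contains exactly $m$ kits, one for each key.*

*Proof.* It suffices to show that the center of $x$ is adjacent to the $h$-wing of $x'$ if and only if $x=x'$. Write $p=\sigma_hx$ and $p'=\sigma_hx'$. Consider any $j$ with $p_{<j}=p'_{<j}$, and let $z=g_h(p_{<j})$. The left side of (3) minus the right side is
$$\|p'_j+z-p_j\|^2-2\langle p'_j-p_j,z\rangle-\|z\|^2=\|p'_j-p_j\|^2.$$
If $p=p'$, this vanishes for every $j$. Otherwise it is positive at the first $j$ where $p$ and $p'$ differ. □

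We will show that random tables give expanding families of kits. For a set $W$ of keys, let $N(W)$ be the number of distinct prefixes of length at most $s-1$ of keys in $W$, including the empty prefix. This is the number of table entries that $W$ consults. Sets that consult few entries are rare, in the following sense.

**Lemma 4** (Counting Prefixes)**.** *Let $K=sB$ and $1\le u\le m$. There is a permutation $\sigma_2$ of the keys with*
$$\sum_{|W|=u}B^{-N(W)-N(\sigma_2W)}\le\Big(\frac{K^2u}{m}\Big)^u.$$

*Proof.* We first bound $Z=\sum_{|W|=u}B^{-N(W)}$. List $W$ in lexicographic order. The first key has $B^s$ choices and contributes $s$ prefixes.

For each later key, let $r\in\{0,\dots,s-1\}$ be the length of its longest common prefix with its predecessor. It has no longer common prefix with any earlier key, so it contributes exactly $s-1-r$ new prefixes. Given the predecessor and $r$, there are at most $B^{s-r}$ choices for it. Hence
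$$Z\le\Big(\sum_{r=0}^{s-1}B^{s-r}B^{-(s-1-r)}\Big)^{u-1}\le K^u.$$

For a uniformly random $\sigma_2$, each $\sigma_2W$ is a uniformly random set of $u$ keys. The sum in the lemma therefore has expectation $Z^2/\binom mu\le K^{2u}(u/m)^u$. □

From now on let
$$u=\lceil3\log(8M)\rceil,\qquad\tau=\Big\lfloor\frac{m}{4K^2u}\Big\rfloor.$$
Assume $\tau\ge2$, which we verify in the proof of Theorem 2, and fix $\sigma_2$ as in Lemma 4.

**Lemma 5** (Few Collisions)**.** *Fix $t\le2\tau$ pairs of tables, and let $U$ be the family of all kits contained in one of the corresponding sets. For independent, uniformly random tables $g_1,g_2$,*
$$\Pr\big[\,|\mathcal P(A(g_1,g_2))\cap U|\ge u\,\big]\le2^{-u}.$$

*Proof.* The center of a kit reveals its key $x$. The $h$-wing then reveals every entry $g_h((\sigma_hx)_{<j})$, since this entry equals $y_j-(\sigma_hx)_j$. So if two sets share the kit of $x$, their tables agree on all entries consulted for $x$.

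If the event occurs, there are a set $W$ of $u$ keys and a map $\pi:W\to[t]$ such that the kit of each $x\in W$ is shared with the $\pi(x)$-th fixed set. For given $W$ and $\pi$, this prescribes $N(W)$ entries of $g_1$ and $N(\sigma_2W)$ entries of $g_2$, possibly inconsistently. It therefore has probability at most $B^{-N(W)-N(\sigma_2W)}$. Summing over $W$ and $\pi$ gives at most $(tK^2u/m)^u\le2^{-u}$. □

**Lemma 6** (Expansion)**.** *There are $M$ pairs of tables whose sets $A_1,\dots,A_M$ satisfy $|E(J)|\ge(m-4u)|J|$ whenever $|J|\le2\tau$.*

*Proof.* Choose all tables independently and uniformly at random. Suppose the inequality fails, and let $J$ be an inclusion-minimal violating set, with $t=|J|$. For every $i\in J$, minimality gives
$$|E(J)|-|E(J\setminus\{i\})|<m-4u.$$
So $E_i$ has more than $4u$ kits that also lie in some other $E_j$ with $j\in J$. Mark exactly $4u$ of them for $i$.

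Order $J$ uniformly at random, and let $X_i$ count the kits marked for $i$ that lie in an earlier family. Then $X_i\le4u$ and $\mathbb E[X_i]\ge2u$, so $\Pr[X_i\ge u]\ge1/3$. Consequently $J$ has an ordering in which at least $t/3$ of the families share at least $u$ kits with the union of their predecessors.

We now bound the probability, over the tables, that such an ordering exists. Fix a sequence of $t\le2\tau$ distinct indices and a set of at least $t/3$ positions in it. Expose the tables in this order. By Lemma 5, the probability that the family at each chosen position shares at least $u$ kits with its predecessors is at most $2^{-ut/3}\le(8M)^{-t}$. The total failure probability is at most
$$\sum_{t\ge1}M^t\,2^t\,(8M)^{-t}=\frac13.\qquad\square$$

*Proof of Theorem 2.* By the choice of $s$, we have $\log n=s^3+O(s^2)$ and $s\le\log^{1/3}n$. Also $m=2^{s^3}$, $K=2^{O(s^2)}$ and $u=O(\log M)$. So for a large enough absolute constant $c$,
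$$\frac{m}{16K^2u}\ge G>1.$$
It follows that $\tau\ge4$ and $\tau/2\ge m/(16K^2u)\ge G$. With $w=4u$ we have $(\tau+1)w\le8\tau u\le2m/K^2\le m$. By Lemmas 3 and 6, Lemma 2(a) applies and gives gap $\tau/2\ge G$. □

### Width One

**Theorem 3** (Shattering at Width One)**.** *There is an absolute constant $c$ such that the following holds for every $M\ge4$. If*
$$G=\frac{n^{2/3}}{2^{c\sqrt{\log n}}\,\log M}>1,$$
*then SMW-1 shatters some $M$ subsets of $[n]$ with gap $G$.*

*Proof.* Let $s$ be the largest integer with $2^{3s^2+3s+1}\le n$, and set
$$m=2^{2s^2},\quad q=2^{s+3},\quad a=\lceil2\log M\rceil,\quad w=2^sa,\quad\tau=2^{s+1}(s+4).$$
Items will be partial views of a word in $[q]^w$.

*Windows.* For each $x\in[m]$ and $h\in\{1,2\}$, draw $s$ independent uniform elements of $[w]$, and let $I(x,h)$ be the set of elements drawn. Fix $Y\subseteq[w]$ with $|Y|\le a$. For each $x$, independently, $I(x,1)\cup I(x,2)\subseteq Y$ with probability at most $(a/w)^{2s}=1/m$. This happens for at least $w$ values of $x$ with probability at most $\binom mw m^{-w}\le1/w!$. Since $2^w<w!$, we can fix the windows so that:

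(i) Every $Y\subseteq[w]$ with $|Y|\le a$ contains $I(x,1)\cup I(x,2)$ for fewer than $w$ values of $x$.

*Codewords.* Call two words in $[q]^w$ *close* if they agree in at least $a$ coordinates. A uniformly random word is close to a fixed word with probability at most $\binom wa q^{-a}\le(e/8)^a\le2^{-a}$.

Draw $z_1,\dots,z_M$ independently and uniformly. Two of them are close with probability at most $\binom M2 2^{-a}<1/2$. Some word is close to $\tau$ of them with probability at most
$$q^wM^\tau2^{-a\tau}\le2^{(s+3)w-a\tau/2}=2^{-w}.$$
So we can fix the codewords so that:

(ii) No two codewords are close, and every word is close to fewer than $\tau$ codewords.

*The kit system.* The items are the triples $(x,h,\phi)$ with $\phi:I(x,h)\to[q]$. There are at most $2mq^s\le n$ of them. Two items form a conflict if their maps disagree on a common coordinate. The kits are the pairs $\{(x,1,\phi),(x,2,\phi')\}$. Two distinct intersecting kits contain two different items with the same $(x,h)$, and these form a conflict. So this is a kit system of order 1.

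Let $A_i$ consist of the items whose maps are restrictions of $z_i$. It is clean and contains exactly $m$ kits, one for each $x$.

Let $S$ be any clean set. Its maps are pairwise consistent, so they are all restrictions of one word $z$. If $S$ contains the $x$-th kit of $A_i$, then $z$ and $z_i$ agree on $I(x,1)\cup I(x,2)$. By (i), $|\mathcal P(S)\cap E_i|<w$ unless $z$ is close to $z_i$. By (ii), fewer than $\tau$ indices are exceptions. Taking $S=A_j$ and $z=z_j$ also gives $|E_i\cap E_j|<w$ for $i\ne j$.

Finally, $\log n=3s^2+O(s)$ and $(\tau+1)w=2^{O(s)}\log M$. For a large enough $c$ we therefore have $m/((\tau+1)w)\ge G>1$, and Lemma 2(b) applies. □

## The Statistical Subtask: Learning from Small Subsets

We turn to upper bounds. The following lemma uses the batched greedy argument of Chen, Teng, and Zhang (2019).

**Lemma 7** (Small Subsets Suffice)**.** *Let $f\in$ SMW-$d$, let $r\ge1$ be an integer, and let $k=(d+1)r$. For every $S$,*
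$$f(S)\le\Big(1+\frac nr\Big)\max_{T\subseteq S,\ |T|\le k}f(T).$$

*Proof.* Let $V$ denote the maximum. Start from $R_0=\emptyset$. For $j\in[r]$, obtain $R_j$ from $R_{j-1}$ by adding a subset of $S$ of size at most $d+1$ with the largest marginal, and call this marginal $\Delta_j$. Then $\sum_j\Delta_j\le f(R_r)\le V$, so $\Delta_j\le V/r$ for some $j$.

Add the items of $S\setminus R_{j-1}$ to $R_{j-1}$ one at a time. By Proposition 1, each item $v$ contributes at most
$$f(v|R_{j-1}\cup T)\le f(T+v\,|\,R_{j-1})\le\Delta_j$$
for some $T\subseteq S$ with $|T|\le d$. Hence $f(S)\le V+nV/r$. □

---

**Algorithm 1:** Learning a function of bounded supermodular width under an arbitrary distribution.

**Input:** samples $\{(S_i,f^*(S_i))\}_{i\in[\ell]}$ and an integer $k$.

1. For every $T\subseteq[n]$ with $|T|\le k$, let $c_T\leftarrow\min\{f^*(S_i):T\subseteq S_i\}$. If no sample contains $T$, let $c_T\leftarrow0$.
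2. Output $f(S)=\max\{c_T:T\subseteq S,\ |T|\le k\}$.

---

**Theorem 4** (Learnability with Bounded Width)**.** *Let $r\ge1$ be an integer, $k=(d+1)r$ and $N=(n+1)^k$. Algorithm 1 learns SMW-$d$ with:*

- *factor $1+n/r$ and parameters $(\varepsilon,\delta)$,*
- *$\ell=O\big((N\log(N/\varepsilon)+\log(1/\delta))/\varepsilon\big)$ samples, and*
- *running time polynomial in $N$ and $\ell$.*

Bounded degree allows a much better factor, because it limits the total number of bundles that can act as complements.

**Theorem 5** (Learnability with Bounded Degree)**.** *For fixed $d$, SD-$d$ can be learned with factor $\sqrt{2^dn+1}$ in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

Both proofs appear after the references.

## Putting Everything Together: The Limits of Learning

**Lemma 8** (Shattering Prevents Learning)**.** *Suppose $\mathcal F$ shatters $A_1,\dots,A_M$ with gap $G$, where $M\ge8(\beta+2)$. Consider a procedure whose output $f$ is determined by randomness independent of the target, together with a string of $\beta$ bits. The string may depend arbitrarily on the target and the randomness.*

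*If $\alpha<G$, then for one of the shattering functions $f^*$, the probability that $f(A_i)\le f^*(A_i)\le\alpha f(A_i)$ holds for at least $3M/4$ indices is less than $1/4$.*

*Proof.* Choose $\mathcal L\subseteq[M]$ uniformly at random, and let $f^*$ be the corresponding shattering function. Fix the randomness of the procedure, which leaves at most $2^\beta$ possible outputs.

Since $\alpha<H/L$, no number is a correct estimate of both $L$ and $H$. A fixed output is therefore correct on each $A_i$ with probability at most $1/2$, independently over $i$. By Hoeffding's inequality, it is correct on at least $3M/4$ of them with probability at most $e^{-M/8}$. A union bound gives success probability at most $2^\beta e^{-\beta-2}<1/4$. The same bound then holds for some fixed $\mathcal L$. □

A *value query* returns $f^*(S)$ for a set $S$ chosen by the learner. A *demand query* returns a set that maximizes value minus price, for item prices chosen by the learner.

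**Theorem 6** (Lower Bounds for Learning)**.** *There is an absolute constant $C$ such that the following holds. Suppose an algorithm learns SMW-$d$ with factor $\alpha$ and parameters $(1/4,1/4)$, using at most $\ell\ge2$ samples, value queries and demand queries in total. Then*
$$\alpha\ge\frac{n}{2^{C\log^{2/3}n}\,\log\ell}\quad\text{if }d\ge2,\qquad\qquad\alpha\ge\frac{n^{2/3}}{2^{C\sqrt{\log n}}\,\log\ell}\quad\text{if }d=1.$$
*This holds even if the distribution is known and the target is promised to lie in MPH-$(d+1)$.*

*Proof.* Let $\beta=\ell n$ and $M=8(\beta+2)$, and let $G$ be as in Theorem 2 if $d\ge2$ and as in Theorem 3 if $d=1$. Since $\log M=O(\log n\cdot\log\ell)$, it suffices to show $\alpha\ge G$. This is trivial if $G\le1$.

Otherwise, let $\mathcal D$ be uniform on the $M$ shattered sets. Regard the sampled sets as part of the algorithm's randomness. The shattering functions take values in $\{0,\dots,n\}$, so every label and every answer to a query can be written in $n$ bits. The output is thus determined by the randomness and $\beta$ bits, and Lemma 8 gives $\alpha\ge G$. □

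Theorems 4 and 6 together prove Theorem 1. They also determine the cost of any polynomial improvement over a linear factor.

**Corollary 1** (Tradeoff between Factor and Samples)**.** *Fix $d\ge2$ and $0<\eta<1$. The number of samples needed to learn SMW-$d$ with factor $n^{1-\eta}$ and parameters $(1/4,1/4)$ is $2^{n^{\eta\pm o(1)}}$.*

*Proof.* Theorem 6 gives $\log\ell\ge n^{\eta-o(1)}$. Theorem 4 with $r=\lceil2n^\eta\rceil$ gives $\log\ell=O(n^\eta\log n)$. □

An *$\alpha$-sketch* of $f^*$ is a string from which a fixed decoder recovers a function $f$ with $f\le f^*\le\alpha f$ on all sets (Badanidiyuru et al. 2012). Applying Lemma 8 with the sketch as the string gives the following.

**Corollary 2** (Lower Bounds for Sketching)**.** *If every integer-valued function in SMW-$d$ with values at most $n$ has an $\alpha$-sketch of $\ell\ge2$ bits, then $\alpha$ obeys the bounds of Theorem 6.*

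Finally, we consider the normalization of Zhang (2019). Let $\mathcal F_d^+$ be the class of positive functions in SMW-$d$ whose minimum value is 1 and whose single-item marginals are at most 1. Under product distributions this class is learnable with factor $O((d+1)^2\log(1/\varepsilon))$ (Zhang 2019).

**Corollary 3** (Lower Bounds for Normalized Functions)**.** *Under arbitrary distributions, learning $\mathcal F_d^+$ from polynomially many samples requires factor $n^{1/2-o(1)}$ if $d\ge2$, and factor $n^{2/5-o(1)}$ if $d=1$.*

## References

Alon, N.; Bruck, J.; Naor, J.; Naor, M.; and Roth, R. M. 1992. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Transactions on Information Theory* 38(2).

Alon, N.; Moitra, A.; and Sudakov, B. 2012. Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*. arXiv:1111.0253.

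Alon, N., and Shraibman, A. 2020. Algorithmic number on the forehead protocols yielding dense Ruzsa–Szemerédi graphs and hypergraphs. arXiv:2001.00387.

Badanidiyuru, A.; Dobzinski, S.; Fu, H.; Kleinberg, R.; Nisan, N.; and Roughgarden, T. 2012. Sketching valuation functions. In *SODA*.

Balcan, M.-F., and Harvey, N. J. A. 2011. Learning submodular functions. In *STOC*. Full version: arXiv:1008.2159.

Balcan, M.-F.; Constantin, F.; Iwata, S.; and Wang, L. 2012. Learning valuation functions. In *COLT*. arXiv:1108.5669.

Behrend, F. A. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* 32(12).

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1989. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36(4).

Chandra, A. K.; Furst, M. L.; and Lipton, R. J. 1983. Multi-party protocols. In *STOC*.

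Chen, W.; Teng, S.-H.; and Zhang, H. 2019. Capturing complementarity in set functions by going beyond submodularity/subadditivity. In *ITCS*. arXiv:1805.04436.

Feige, U., and Izsak, R. 2013. Welfare maximization and the supermodular degree. In *ITCS*.

Feige, U.; Feldman, M.; Immorlica, N.; Izsak, R.; Lucier, B.; and Syrgkanis, V. 2015. A unifying hierarchy of valuations with complements and substitutes. In *AAAI*.

Feige, U.; Goldwasser, S.; Lovász, L.; Safra, S.; and Szegedy, M. 1996. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM* 43(2).

Goemans, M. X.; Harvey, N. J. A.; Iwata, S.; and Mirrokni, V. 2009. Approximating submodular functions everywhere. In *SODA*.

Littlestone, N., and Warmuth, M. K. 1986. Relating data compression and learnability. Manuscript.

Ruzsa, I. Z., and Szemerédi, E. 1978. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*.

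Zhang, H. 2019. Learning set functions with limited complementarity. In *AAAI*.

## Omitted Proofs

*Proof of Theorem 4.* If $T\subseteq S_i$ and $|T|\le k$, monotonicity gives $f^*(T)\le c_T\le f^*(S_i)$. By Lemma 7, the output satisfies
$$f(S_i)\le f^*(S_i)\le(1+n/r)f(S_i)$$
on every sample.

Generalization follows by sample compression (Littlestone and Warmuth 1986). There are at most $N$ sets $T$ of size at most $k$. The output is specified by naming, for each $T$, either a sample that supplies $c_T$ or no sample. There are at most $(\ell+1)^N$ such specifications.

Fix one, and condition on the at most $N$ samples it names. If the resulting function has error greater than $\varepsilon$, it is correct on all remaining samples with probability at most $(1-\varepsilon)^{\ell-N}$. The algorithm therefore fails with probability at most $(\ell+1)^N(1-\varepsilon)^{\ell-N}$, which is at most $\delta$ for the stated $\ell$. □

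*Proof of Theorem 5.* We use Claim 1 of Balcan et al. (2012): for every XOS function $g$ on $N$ elements with $g(\emptyset)=0$, there is an additive function $p$ with nonnegative weights such that $p\le g^2\le Np$.

Let $\mathcal N$ consist of the empty set and all sets $T+v$ with $T\subseteq\mathrm{Dep}(v)$. Then $|\mathcal N|\le N_0:=2^dn+1$. We represent $f^*$ as an XOS function on $\mathcal N$, refining the inclusion of SD-$d$ in MPH-$(d+1)$ (Feige et al. 2015).

For $A\subseteq[n]$, write $A_{<v}=A\cap[v-1]$. Define an additive function $g_A$ on $\mathcal N$ that gives weight $f^*(\emptyset)$ to the empty set and, for each $v\in A$, weight $f^*(v|A_{<v})$ to
$$P_v=(\mathrm{Dep}(v)\cap A_{<v})+v.$$
Let $\mathcal N(S)$ be the family of members of $\mathcal N$ contained in $S$.

Removing items outside $\mathrm{Dep}(v)$ cannot decrease the marginal of $v$. So if $P_v\subseteq S$, then $f^*(v|S\cap A_{<v})\ge f^*(v|A_{<v})$. Summing over $v$ gives
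$$g_A(\mathcal N(S))\le f^*(S\cap A)\le f^*(S),$$
with equality when $A=S$. Thus $g=\max_Ag_A$ is XOS and $g(\mathcal N(S))=f^*(S)$.

By the claim, there are $c_T\ge0$ such that $p(S)=\sum_{T\subseteq S,\,|T|\le d+1}c_T$ satisfies
$$p(S)\le f^*(S)^2\le N_0\,p(S)\qquad\text{for all }S.$$
The learner uses linear programming to find nonnegative coefficients that satisfy these inequalities on the samples, and outputs $\sqrt p$. It does not need to know the sets $\mathrm{Dep}(v)$.

Map each $S$ to the vector of indicators $\mathbf 1[T\subseteq S]$ for $|T|\le d+1$, with the extra coordinate $f^*(S)^2$. The error region of any hypothesis is then a union of two halfspaces in dimension $O(n^{d+1})$. Such regions have VC dimension $O(n^{d+1})$. By Blumer et al. (1989), with
$$O\big((n^{d+1}\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$$
samples, with probability at least $1-\delta$ every hypothesis that is correct on all samples has error at most $\varepsilon$. □

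*Proof of Corollary 3.* Let $\theta=1$ if $d\ge2$, and $\theta=2/3$ if $d=1$. Let $n_0=\lfloor n^{1/(1+\theta)}\rfloor$ and $t=\lfloor n/n_0\rfloor$. Suppose the learner uses $\ell=\mathrm{poly}(n)$ samples, and let $M=8(\ell+2)$.

Theorem 2 or 3 gives $M$ sets $A_i\subseteq[n_0]$ shattered by functions $f_{\mathcal L}$ with values in $[0,H]$, where $f_{\mathcal L}(\emptyset)=0$ and $H/L\ge n_0^{\theta-o(1)}$. Take $t$ disjoint copies of $[n_0]$ inside $[n]$, write $S^{(j)}$ for the part of $S$ in the $j$-th copy, and define
$$f'_{\mathcal L}(S)=1+\frac1H\sum_{j=1}^tf_{\mathcal L}(S^{(j)}).$$
The marginal of an item depends only on its own copy and is at most 1. By Proposition 1, $f'_{\mathcal L}\in\mathcal F_d^+$.

On the union of the $t$ copies of $A_i$, the value is $1+tL/H$ if $i\in\mathcal L$, and $1+t$ otherwise. These unions are therefore shattered with gap
$$\frac{1+t}{1+tL/H}\ge\frac12\min\{t,H/L\}\ge n^{\theta/(1+\theta)-o(1)}.$$
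Under the uniform distribution on them, each label carries one bit. Lemma 8 with $\beta=\ell$ completes the proof. □
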